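# Exponential Inequality of Marked Poisson Processes in an Arbitrary Filtration

Claude

*Autonomous unpublished manuscript*

**Abstract:** The compensator of a marked point process depends on the filtration. We ask how much the supremum of a family of compensated integrals can grow when the filtration changes and the law of the process does not. For a homogeneous marked Poisson process and a countable class of functions of the mark bounded by one, we prove an exponential inequality that holds in every filtration. It involves the expected supremum in the natural filtration and an explicit remainder built from the entropy of partitions of the class. For each horizon and each prescribed entropy, the remainder is attained, up to constants, by a class whose natural expected supremum is at most 6. For a fixed class, the uniform law of large numbers holds in every filtration if and only if the partition entropy is finite at every scale. The inequality and the criterion have analogues for i.i.d. samples, where no sublinear bound in terms of the Vapnik–Chervonenkis dimension alone is possible.

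**Keywords:** marked point processes; enlargement of filtration; entropy condition; uniform concentration inequalities

**MSC:** 60E15; 60G55; 60G44

## 1. Introduction

Tail bounds for the supremum of a family of martingales are a basic tool in the statistics of dependent data. For integrals against a compensated point process, van de Geer [1] derived such a bound from entropy with bracketing. Nishiyama [2] worked with finite partitions of the index set, and Wang, Lin and Su [3] used generic chaining. More recently, Li and Song [4] considered partitions with at most $\alpha\exp(\beta/\varepsilon^2)$ cells at scale $\varepsilon$, aiming at an inequality that involves no metric. They applied it to the sums

$$\sum_{k=1}^n\big(g(Y_k)-\mathsf E[g(Y_k)\mid\mathcal F_{k-1}]\big),\tag{1}$$

and then to i.i.d. observations.

In this literature the filtration is fixed in advance, and in [1–3] the size of the family is measured through the compensator. But the law of a process does not determine its compensator. Even for i.i.d. $Y_k$, the sum (1) need not be the empirical process when the filtration carries side information. This suggests a question. *If the law is kept fixed and only the filtration changes, how much can the supremum grow, and is an entropy condition on partitions really needed to control it?*

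The closest results address other problems. For i.i.d. data in the natural filtration, bracketing conditions are sufficient for limit theorems [5,6], but they are not necessary; the exact criterion for the uniform law is due to Talagrand [7]. When the law is also allowed to vary, sequential complexities govern (1), as shown by Rakhlin, Sridharan and Tewari [8] and by Alon et al. [9]. Those bounds hold in every filtration, but they are trivial already for half-lines. Haghtalab, Roughgarden and Shetty [10] recover Vapnik–Chervonenkis (VC) bounds when the conditional densities are bounded, which restricts the filtration. Finally, finite bracketing characterizes uniformity in setwise convergence of measures (Stute [11], Topsøe [12]). When required for all laws, it characterizes the universal Glivenko–Cantelli property (van Handel [13]).

We answer the question for homogeneous marked Poisson processes and countable classes of functions of the mark bounded by one. Theorem 3 gives an exponential inequality with no hypothesis on the compensator, and shows that its entropy term is optimal in the worst case for every entropy profile. The exponent 2 in the condition of [4] is exactly where this term ceases to be negligible against $\sqrt T$. Theorem 4 shows, for each fixed class, that finite partition entropy is necessary as well as sufficient for the uniform law in all filtrations.

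Section 2 fixes the setting and recalls two known theorems. The main results are stated and proved in Section 3. Section 4 treats i.i.d. samples and VC classes, and Section 5 lists some remaining problems. The letter $c$ denotes a positive universal constant that may change from line to line.

## 2. Mathematical Materials and Methods

Our terminology follows Jacod and Shiryaev [14]. Let $Q$ be a Borel probability measure on $\mathbb R$, and write $Qh=\int h\,dQ$ and $\|h\|_2=(Qh^2)^{1/2}$. Finite mark spaces are regarded as subsets of $\mathbb R$. Let

$$\mu(dt,dx)=\sum_{k\ge1}\varepsilon_{(T_k,Z_k)}(dt,dx),$$

where the times $T_k$ form a Poisson process of unit rate, and the marks $Z_k$ are i.i.d. with law $Q$ and independent of the times.

A *basis* is any stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathsf P)$ carrying a random measure with this law, such that each process $\mu((0,t]\times B)$ is adapted. The future of $\mu$ is not assumed to be independent of $\mathcal F_t$. Let $\nu$ be the compensator of $\mu$ in this basis; it may be discontinuous in time. For a bounded Borel function $h$ of the mark, put

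$$\mu_T(h)=h*\mu_T,\qquad \nu_T(h)=h*\nu_T,\qquad X_T^h=\mu_T(h)-\nu_T(h).$$

In every basis, $\mathsf E\nu_T(h)=TQh$, and $X^h$ is a martingale with $\mathsf E(X_T^h)^2\le TQh^2$. In the natural filtration, $\nu_T(h)=TQh$.

Our lower bounds use bases of a special kind. A *regular enlargement* is a basis whose filtration is generated by $\mu$ and one random element known at time zero, and in which

$$\nu(dt,dx)=dt\,K_t(dx)$$

with probability measures $K_t\ll Q$. Such a compensator is continuous, as is assumed in [4].

For a finite set $\mathcal H$ with a pseudometric $d$, let

$$\gamma_\alpha(\mathcal H,d)=\inf\max_{h\in\mathcal H}\sum_{n\ge0}2^{n/\alpha}\operatorname{diam}_d A_n(h).$$

The infimum is over increasing sequences of partitions that start from $\{\mathcal H\}$ and have at most $2^{2^n}$ cells at step $n$, and $A_n(h)$ is the cell containing $h$. We use the following two results.

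**Theorem 1** (Dirksen [15], Theorem 3.5)**.** *Suppose that $\mathsf P(|\zeta_h-\zeta_{h'}|>\sqrt y\,d_2(h,h')+y\,d_1(h,h'))\le2e^{-y}$ for all $h,h'\in\mathcal H$ and $y>0$. Then, for $h_0\in\mathcal H$ and $x\ge1$, with probability at least $1-e^{-x}$,*

$$\max_{h\in\mathcal H}|\zeta_h-\zeta_{h_0}|\le c\big(\gamma_2(\mathcal H,d_2)+\gamma_1(\mathcal H,d_1)+\sqrt x\operatorname{diam}_{d_2}\mathcal H+x\operatorname{diam}_{d_1}\mathcal H\big).$$

**Theorem 2** (Talagrand [16], Theorem 2.4.1)**.** *If $(\zeta_h)_{h\in\mathcal H}$ is centered Gaussian and $d(h,h')^2=\mathsf E(\zeta_h-\zeta_{h'})^2$, then $\gamma_2(\mathcal H,d)\le c\,\mathsf E\max_h\zeta_h$.*

## 3. Main Results and Their Proofs

From now on, $\mathcal G$ is a nonempty countable class of Borel functions $g:\mathbb R\to[-1,1]$. Put

$$\sigma=\sup_{g\in\mathcal G}\|g\|_2,\qquad S_T=\mathsf E\sup_{g\in\mathcal G}|\mu_T(g)-TQg|,\qquad \Gamma_T=\sup_{\text{bases}}\mathsf E\sup_{g\in\mathcal G}|X_T^g|.$$

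Thus $S_T$ is the expected supremum in the natural filtration, and $\Gamma_T$ is its worst case over all filtrations.

The *size* of a subset $\mathcal G'\subset\mathcal G$ is $\|\mathcal W(\mathcal G')\|_2$, where $\mathcal W(\mathcal G')=\sup_{g,g'\in\mathcal G'}|g-g'|$. This is the size used in [2], computed with $Q$ in place of the compensator. (The hypothesis printed in [4] restricts only the number of cells. We use no result of that paper.)

Let $N(\varepsilon)\le\infty$ be the least number of cells in a partition of $\mathcal G$ into sets of size at most $\varepsilon$. It equals the $L^2(Q)$ bracketing number. Define the entropy numbers and the remainder

$$e_j=\inf\{\varepsilon>0:N(\varepsilon)\le2^{2^j}\},\qquad \Phi_T(e)=\sum_{j\ge0,\ 2^j\le T}\min\big\{2^j,\sqrt{2^jT}\,e_j\big\}.$$

**Theorem 3.** *Let $T\ge1$.*

*(i) In every basis and for every $x\ge1$,*

$$\mathsf P\Big(\sup_{g\in\mathcal G}|X_T^g|>c\big(S_T+\Phi_T(e)+\sigma\sqrt{Tx}+x\big)\Big)\le e^{-x}.\tag{2}$$

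*Moreover, $S_T\le\Gamma_T\le c\,(S_T+\Phi_T(e)+1)$.*

*(ii) For every sequence $\bar e_0\ge\bar e_1\ge\dots\ge0$, there are a finitely supported law $Q$, a finite class $\mathcal G$ and a regular enlargement such that $e_j\le\bar e_j$ for all $j$, and*

$$S_T\le6,\qquad \mathsf E\sup_{g\in\mathcal G}|X_T^g|\ge\frac{\Phi_T(\bar e)}{350}-1.$$

**Remark 1.** Entropy $\log N(\varepsilon)$ of order $\varepsilon^{-r}$ corresponds to $e_j$ of order $2^{-j/r}$. Then $\Phi_T(e)$ has order

$$T^{r/(r+2)}\quad(r<2),\qquad \sqrt T\log T\quad(r=2),\qquad T^{1-1/r}\quad(r>2).$$

The entropy bound of [4] is the case $r=2$. There a change of filtration can raise a bounded expected supremum to order $\sqrt T\log T$. The class in part (ii) depends on $T$.

The second theorem concerns one fixed class. For a finite Borel partition $\pi$ of the mark space, let $g^\pi$ equal the $Q$-essential supremum of $g$ on each cell of positive measure, and $1$ on null cells. Put

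$$b=\inf_\pi\ \sup_{g\in\mathcal G\cup(-\mathcal G)}Q(g^\pi-g).$$

**Theorem 4.** *We have*

$$bT\le\Gamma_T\le bT+S_T+o(T).\tag{3}$$

*The lower bound holds for every $T>0$, even if only regular enlargements are allowed. The following statements are equivalent.*

*(a) $N(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(b) $b=0$.*

*(c) $\Gamma_T=o(T)$.*

*(d) In every basis, $T^{-1}\sup_g|X_T^g|\to0$ almost surely.*

*(e) In every regular enlargement, $T^{-1}\sup_g|X_T^g|\to0$ in probability.*

**Remark 2.** If $S_T=o(T)$, then (3) gives the exact limit $\Gamma_T/T\to b$. For example, take the indicators of $Q$-independent sets $A_k$ with $Q(A_k)=1/k$. Summing fourth central moments for $k\le T$ and second factorial moments for $k>T$ gives $S_T=O(\sqrt T)$. By the Borel–Cantelli lemma, the indices for which $A_k$ essentially misses a given set of positive measure satisfy $\sum1/k<\infty$. So infinitely many $A_k$ meet every non-null cell of a given $\pi$ in positive measure. Hence $b=1$ and $\Gamma_T\sim T$.

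We begin the proofs with a bound on the fluctuation of the compensator,

$$D(h)=\nu_T(h)-TQh.$$

The Cauchy–Schwarz step below is borrowed from de la Peña's decoupling argument [17].

**Lemma 1.** *In every basis, for bounded $h$ with $\sup h<1/2$,*

$$\log\mathsf Ee^{D(h)}\le T\,Q\Big(\frac{2h^2}{1-2h}\Big).\tag{4}$$

*Consequently, if $h$ is bounded and $h\le a$ with $a\ge0$, then for $y>0$,*

$$\mathsf P\big(D(h)>\sqrt{8Ty}\,\|h\|_2+2ay\big)\le e^{-y}.\tag{5}$$

**Proof.** Put $\theta=-\log(1-2h)$, $R_t=e^{-\mu_t(\theta)}$ and $A_t=2\nu_t(h)$. Then $dR_t=-2R_{t-}\,d\mu_t(h)$, and integration by parts gives

$$d(R_te^{A_t})=-2R_{t-}e^{A_t}\,dX_t^h+R_{t-}\big(d(e^{A_t})-e^{A_t}dA_t\big).$$

The first term is a local martingale, because its integrand is predictable and locally bounded. The last bracket has no continuous part, and its jumps are $e^{A_t}(1-e^{-\Delta A_t}-\Delta A_t)\le0$. Thus $Re^A$ is a nonnegative supermartingale starting at 1. It follows that

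$$\mathsf Ee^{\nu_T(h)}\le\big(\mathsf ER_Te^{A_T}\big)^{1/2}\big(\mathsf Ee^{\mu_T(\theta)}\big)^{1/2}\le\exp\Big(\frac T2Q(e^\theta-1)\Big)=\exp\Big(T\,Q\frac{h}{1-2h}\Big),$$

which is (4). For $h\le a$, we obtain $\log\mathsf Ee^{\lambda D(h)}\le2\lambda^2T\|h\|_2^2/(1-2a\lambda)$ whenever $\lambda\ge0$ and $2a\lambda<1$. The Chernoff bound for sub-gamma variables ([18], Section 2.4) gives (5). □

The next lemma deals with finite classes. Its proof uses interpolation with a smooth maximum, as in Chatterjee [19].

**Lemma 2.** *Let $\mathcal H\subset\mathcal G$ have $m$ elements, and let $x\ge1$. In every basis, with probability at least $1-e^{-x}$,*

$$\max_{g\in\mathcal H}|D(g)|\le c\big(S_T+\log(m+1)+\sigma\sqrt{Tx}+x\big).$$

*Also, $\sigma\sqrt T\le c\,(S_T+1)$.*

**Proof.** Let $\mathcal H_0=\mathcal H\cup\{0\}$ and $M_t=(\mu_t(g)-tQg)_{g\in\mathcal H_0}$. Let $(B_t^g)_{g\in\mathcal H_0}$ be an independent Brownian motion with covariance $tQ(gg')$. Put $\Psi(y)=\log\sum_g e^{y_g}$.

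For $v\in[-1,1]^{\mathcal H_0}$, the second derivative of $s\mapsto\Psi(y+sv)$ is the variance of $v$ under the probability weights $p_s(g)\propto e^{y_g+sv_g}$. Since $p_s\ge e^{-2}p_0$ for $s\in[0,1]$, this variance is at least $e^{-2}$ times its value at $s=0$. Hence

$$\Psi(y+v)-\Psi(y)-\nabla\Psi(y)\cdot v\ge\tfrac12e^{-2}\,v^\top\nabla^2\Psi(y)v.$$

Take $v=(g(z))_g$ and integrate against $Q(dz)$. The two sides become the generators of $M$ and of $e^{-1}B$, applied to $\Psi$. As the derivatives of $\Psi$ are bounded, the function $t\mapsto\mathsf E\Psi(M_t+e^{-1}B_{T-t})$ is nondecreasing. Comparing its endpoints gives

$$e^{-1}\,\mathsf E\max_{g\in\mathcal H_0}B_T^g\le S_T+\log(m+1).\tag{6}$$

The case $m=1$ proves the last assertion.

By (5), Theorem 1 applies to $D$ on $\mathcal H_0$, with $d_2(g,g')=\sqrt{8T}\|g-g'\|_2$ and $d_1(g,g')=4\cdot\mathbf 1_{\{g\ne g'\}}$. We have $\gamma_1(\mathcal H_0,d_1)\le c\log(m+1)$. Theorem 2 and (6) give $\gamma_2(\mathcal H_0,d_2)\le c(S_T+\log(m+1))$. The two diameters are at most $c\sigma\sqrt T$ and $4$. □

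As in [6], we now use Gaussian control at coarse scales and brackets at fine scales. We arrange the brackets monotonically, so that (5) applies to the links with $a=0$ and no truncation is needed.

**Proof of Theorem 3(i).** We have $X_T^g=(\mu_T(g)-TQg)-D(g)$. The first term is also of the form $D(g)$, because $\mu$ is its own compensator when it is known at time zero. We may also replace $\mathcal G$ by $-\mathcal G$. So it suffices to bound $\sup_gD(g)$, in an arbitrary basis, outside an event of probability $2e^{-x}$. A union bound and a change of $c$ then give (2).

Let $J=\lfloor\log_2T\rfloor$, $\varepsilon_j=e_j+1/T$ and $\Phi=\Phi_T((\varepsilon_j))\le\Phi_T(e)+4$.

Suppose first that $\sqrt T\varepsilon_J>2^{J/2}$. Then $T\le2\Phi$, and the claim follows from $D(g)\le D(1)+2T$ and (5).

Otherwise, let $k\le J$ be the least index with $\sqrt T\varepsilon_k\le2^{k/2}$. Since $(\varepsilon_j)$ is nonincreasing,

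$$\Phi=2^k-1+\sum_{j=k}^J\sqrt{2^jT}\,\varepsilon_j.\tag{7}$$

For $k\le j\le J$, choose a partition $\Pi_j$ of $\mathcal G$ into at most $2^{2^j}$ cells of size at most $\varepsilon_j$. Let $U_j(g)$ be the pointwise supremum of the cell of $\Pi_j$ containing $g$, and put $u_j=\min_{k\le i\le j}U_i(g)$. Let $\bar g\in\mathcal G$ be a fixed representative of the cell of $\Pi_k$ containing $g$. Since $g\le u_j$ and $\|u_j-g\|_2\le\varepsilon_j$,

$$D(g)\le D(\bar g)+D(u_k-\bar g)+\sum_{j=k+1}^JD(u_j-u_{j-1})+T\varepsilon_J.\tag{8}$$

Lemma 2 controls the first term, because $2^k\le\Phi+1$. The last term is at most $\sqrt2\,\Phi$ by (7).

The function $u_k-\bar g$ is at most 2, has norm at most $\varepsilon_k$, and is one of at most $2^{2^k}$ functions. For $j>k$, the function $u_j-u_{j-1}$ is nonpositive, has norm at most $\varepsilon_{j-1}$, and is one of at most $2^{2^{j+1}}$ functions. Apply (5) with $y=2^{j+1}+x$ to each function of level $j\ge k$. The total exceptional probability is at most

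$$e^{-x}\sum_{j\ge0}(2/e)^{2^{j+1}}<e^{-x}.$$

Off the exceptional event, the middle terms of (8) add up to at most

$$c\Big(2^k+x+\sum_{j=k}^J\sqrt{2^jT}\,\varepsilon_j+\sum_{j=k}^J\sqrt{xT}\,\varepsilon_j\Big).$$

In the last sum, the terms with $2^j>x$ contribute at most $\Phi$. The others contribute at most $\sqrt x\sum_{2^j\le x}2^{j/2}\le4x$, because $\sqrt T\varepsilon_j\le2^{j/2}$ for $j\ge k$. This proves (2).

Integrating (2) and using the last assertion of Lemma 2 gives the upper bound for $\Gamma_T$. The natural filtration gives $S_T\le\Gamma_T$. □

For the lower bounds we use a tree of functions, as in the mistake trees of Littlestone [20] and the lower bounds of [8,9]. The additional difficulty is that the marks must remain exactly i.i.d. We achieve this by making each observed mark depend only on the subtree that the path has just left. For words $v$ and $w$, write $v\preceq w$ if $v$ is a prefix of $w$.

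**Lemma 3.** *Let $G_\ell$, $\ell\in\{0,1\}^n$, be independent random elements of $\mathcal G$, each taking finitely many values. Let $Z$ be a random mark on the same space, with law $Q$. Put $m_\ell=\mathsf E[QG_\ell]$, and suppose that*

$$\mathsf EG_\ell(Z)\ge m_\ell+\gamma,\qquad |m_\ell-m_{\ell'}|\le\eta\qquad\text{for all }\ell,\ell'.$$

*Then, for every $T>0$, there are a regular enlargement and a random element $G$ of $\mathcal G$ such that*

$$\mathsf E\big[\nu_T(G)-\mu_T(G)\big]\ge\gamma Te^{-T/n}-\eta\sqrt T.$$

**Proof.** Let $\xi=(G_\ell)_\ell$. For a word $v$ of length less than $n$, let $\kappa_v$ be the conditional law of $Z$ given $(G_\ell:v0\preceq\ell)$. Then $\mathsf E\kappa_v=Q$. Also $\kappa_v\ll Q$, since the conditioning variable takes finitely many values.

Take a Poisson process of times, of unit rate and independent of $\xi$. Cut $(0,T]$ into consecutive intervals $I_1,\dots,I_n$ of length $T/n$. Let $L_k=1$ if $I_k$ contains a point and $L_k=0$ otherwise, and put $L=L_1\cdots L_n$ and $G=G_L$. Given $\xi$ and the times, draw the marks independently. The first point of $I_k$ receives a mark with law $\kappa_{L_1\cdots L_{k-1}}$. Every other point receives a mark with law $Q$.

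Condition on the times. The kernels used are the $\kappa_v$ with $v1\preceq L$. The corresponding sets of leaves $\{\ell:v0\preceq\ell\}$ are pairwise disjoint and do not contain $L$. Hence these kernels and $G_L$ are independent. Therefore, given the times, the marks are i.i.d. with law $Q$ and independent of $G$. So $\mu$ has the required law, and

$$\mathsf E\mu_T(G)=\mathsf E[\mu_T(1)m_L]\le T\,\mathsf Em_L+\eta\sqrt T.$$

Now take the filtration generated by $\xi$ and $\mu$. For $t\in I_k$, up to and including the first point of $I_k$, put $K_t=\kappa_{L_1\cdots L_{k-1}}$. At all other times put $K_t=Q$. Given $\xi$ and the earlier marked points, the next waiting time is standard exponential, and a point at time $t$ has mark law $K_t$. By Theorem III.1.33 of [14], $\nu(dt,dx)=dt\,K_t(dx)$. Thus the enlargement is regular.

Condition on the times again, with $L=\ell$, and let $t\in I_k$. If $\ell_k=1$, then $K_t$ has mean $Q$ and is independent of $G_\ell$, so $K_t(G_\ell)$ has mean $m_\ell$. If $\ell_k=0$, then $G_\ell$ is among the variables on which $K_t$ is conditioned, so $K_t(G_\ell)$ has mean $\mathsf EG_\ell(Z)\ge m_\ell+\gamma$. Since $\mathsf P(L_k=0)=e^{-T/n}$,

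$$\mathsf E\nu_T(G)\ge T\,\mathsf Em_L+\gamma Te^{-T/n}.\qquad\square$$

**Proof of Theorem 3(ii).** *Step 1: one scale.* For $n\ge1$, put $q=8^n$, and give $E_n=\{1,\dots,q\}^{\{0,1\}^n}$ the uniform law. Let $\mathcal C_n$ consist of the $2^{4n}$ sets $\{z:z_\ell=s\}$, each of measure $1/q$.

Every integer $m\ge0$ satisfies $m\le1+\binom m2$. Hence, at horizon $n$,

$$\mathsf E\max_{C\in\mathcal C_n}\Big|\mu_n(\mathbf 1_C)-\frac nq\Big|\le1+\frac{2^nq}{2}\Big(\frac nq\Big)^2+\frac nq\le\frac54.\tag{9}$$

Let $Z$ be uniform on $E_n$, and let $G_\ell$ be the indicator of $\{z:z_\ell=Z_\ell\}$. These random functions are independent, and $G_\ell(Z)=1$. Lemma 3 applies with $T=n$, $\gamma=7/8$ and $\eta=0$. It gives a regular enlargement with

$$\mathsf E[\nu_n(G)-\mu_n(G)]\ge\frac{7n}{8e}.\tag{10}$$

*Step 2: choice of scales.* For $j\le J=\lfloor\log_2T\rfloor$, put $a_j=\min\{1,\sqrt{T/2^j}\,\bar e_j\}$, so that $\Phi_T(\bar e)=\sum_j2^ja_j$. Group the indices with $\bar e_j>0$ by the value of $\lfloor\log_2\bar e_j\rfloor$, and keep the largest index of each group. If $j$ lies in the group of a kept index $i$, then $2^ja_j\le2\cdot2^{(j-i)/2}\,2^ia_i$. So the kept indices carry at least one seventh of the sum.

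Among the kept indices with $a_i=1$, retain only the largest; this loses at most half of the remaining sum. Finally, discard the indices below 3. The resulting set $I$ satisfies

$$\sum_{i\in I}2^ia_i\ge\frac{\Phi_T(\bar e)}{14}-7,\qquad \sum_{i\in I}a_i\le\frac92,\qquad \sum_{i\in I,\ i>j}\bar e_i^{\,2}\le3\bar e_j^{\,2}\quad(j\ge0).\tag{11}$$

The second bound holds because $a_{i+1}\le a_i/\sqrt2$ whenever $a_i<1$. The third holds because the numbers $\bar e_i$, $i\in I$, lie in distinct dyadic ranges.

*Step 3: superposition.* Put $n_i=2^{i-3}$. The mark space is the disjoint union of the $E_{n_i}$, $i\in I$, and one extra point. Let $Q$ spread mass $n_i/T$ uniformly over $E_{n_i}$. These masses add up to at most $1/4$, and the rest goes to the extra point. Let

$$\mathcal G=\Big\{\sum_{i\in I}a_i\mathbf 1_{C_i}:\ C_i\in\mathcal C_{n_i}\Big\}.$$

Partition $\mathcal G$ according to $(C_i)_{i\le j}$. There are at most $\prod_{3\le i\le j}2^{2^{i-1}}\le2^{2^j}$ cells. By (11), the squared size of each cell is at most

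$$\sum_{i\in I,\ i>j}a_i^2n_i/T\le\tfrac38\bar e_j^{\,2}.$$

Hence $e_j\le\bar e_j$. By (9) and (11), $S_T\le\frac54\cdot\frac92<6$.

Take independent copies of the enlargements of Step 1, and run the $i$-th at speed $n_i/T$. Superpose them, together with an independent Poisson process at the extra point. The compensators add, so this is a regular enlargement. By (10) and (11),

$$\mathsf E\sup_{g\in\mathcal G}|X_T^g|\ge\frac7{8e}\sum_{i\in I}a_in_i\ge\frac1{25}\sum_{i\in I}2^ia_i\ge\frac{\Phi_T(\bar e)}{350}-1.\qquad\square$$

For Theorem 4, the input of Lemma 3 must be found inside an arbitrary class. We move mass within each cell of a partition to where a function is large, a device used in [11] and in Section 4.1 of [13]. A convexity argument then makes the selected functions independent while preserving the law of the mark.

**Lemma 4.** *Suppose that $\mathcal G=-\mathcal G$. For all $M\ge1$ and $\delta>0$, there are independent, finitely valued random elements $G_1,\dots,G_M$ of $\mathcal G$ and a mark $Z$ with law $Q$ such that*

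$$\mathsf E[G_i(Z)-QG_i]\ge b-3\delta,\qquad |\mathsf E[QG_i]-\mathsf E[QG_{i'}]|\le\delta\qquad\text{for all }i,i'.$$

**Proof.** The second property follows from the first by starting with a larger $M$ and passing to a subfamily.

For the first, we argue by induction. Let $(Z,V)$ have law $\Lambda$, where $Z$ has law $Q$ and $V=(G_1,\dots,G_{i-1})$ takes finitely many values. We construct $G_i$ independent of $V$ without changing $\Lambda$.

Let $\mathcal K$ be the set of nonnegative $\rho\in L^1(\Lambda)$ such that $\rho\Lambda$ has the same $V$-marginal as $\Lambda$, and such that some $g_\rho\in\mathcal G$ satisfies

$$\int g_\rho(z)\rho(z,v)\,d\Lambda-Qg_\rho\ge b-2\delta.$$

We claim that the constant 1 lies in the closed convex hull of $\mathcal K$. By the Hahn–Banach theorem, it suffices to find, for each bounded Borel $h(z,v)$ and each $\eta>0$, some $\rho\in\mathcal K$ with $|\int(\rho-1)h\,d\Lambda|\le\eta$.

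Put $p_v(z)=\mathsf P(V=v\mid Z=z)$. Choose a finite partition $\pi$ such that, on each cell and for each $v$, the function $h(\cdot,v)$ oscillates by at most $\eta$, and $p_v$ is either identically zero or strictly positive. Choose $g\in\mathcal G$ with $Q(g^\pi-g)\ge b-\delta$, and let $H=\{g\ge g^\pi-\delta\}$.

If $B\in\pi$ and $\Lambda(B\times\{v\})>0$, then $Q(B\cap H)>0$ and $p_v>0$ on $B$. We may therefore define

$$\rho(z,v)=\mathbf 1_H(z)\,\frac{\Lambda(B\times\{v\})}{\Lambda((B\cap H)\times\{v\})},\qquad z\in B.$$

The measures $\rho\Lambda$ and $\Lambda$ give the same mass to every set $B\times\{v\}$. Hence their $V$-marginals agree, $|\int(\rho-1)h\,d\Lambda|\le\eta$, and $\int g\rho\,d\Lambda\ge Qg^\pi-\delta$. This proves the claim.

Take a finite convex combination $\bar\rho=\sum_sw_s\rho_s$ of elements of $\mathcal K$ with $\|\bar\rho-1\|_{L^1(\Lambda)}\le\delta$. Choose an index $s$ with probability $w_s$, then draw $(Z',V)$ from $\rho_s\Lambda$, and put $G_i=g_{\rho_s}$. The index is independent of $V$, and $\mathsf E[G_i(Z')-QG_i]\ge b-2\delta$.

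The pair $(Z',V)$ has law $\bar\rho\Lambda$. A maximal coupling, performed conditionally on $V$, gives a mark $Z$ such that $(Z,V)$ has law $\Lambda$ and $\mathsf P(Z\ne Z')\le\delta/2$. As $|G_i|\le1$, replacing $Z'$ by $Z$ costs at most $\delta$. □

**Proof of Theorem 4.** We may assume that $\mathcal G=-\mathcal G$. Lemmas 3 and 4 give regular enlargements with

$$\mathsf E\sup_g|X_T^g|\ge(b-3\delta)Te^{-T/n}-\delta\sqrt T.$$

Letting $n\to\infty$ and $\delta\to0$ proves the lower bound in (3).

For the upper bound, choose $\pi$ with $Q(g^\pi-g)\le b+\delta$ for all $g$. By countability, $g\le g^\pi$ for all $g$ outside a single $Q$-null set, which $\nu_T$ almost surely does not charge. Therefore

$$\sup_gD(g)\le(b+\delta)T+\sum_{B\in\pi}|D(\mathbf 1_B)|.$$

By (5), the last sum has expectation $O(\sqrt T)$, uniformly over all bases. This proves (3).

*(a) implies (c) and (d).* Take a finite partition of $\mathcal G$ into cells of size at most $\varepsilon$. If $l$ and $u$ are the pointwise infimum and supremum of the cell of $g$, then

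$$|X_T^g|\le\max\{|X_T^l|,|X_T^u|\}+\mu_T(u-l).$$

The finitely many martingales on the right have second moments at most $T$. They are therefore $o(T)$ in mean, uniformly over bases. By Doob's inequality at dyadic times and the Borel–Cantelli lemma, they are also $o(T)$ almost surely. Finally, $\mu_T(u-l)/T\to Q(u-l)\le\varepsilon$ almost surely and in mean.

By (3), (c) implies (b). Clearly (d) implies (e).

*(e) implies (b).* Suppose that $b>0$. Choose lengths $\tau_i\to\infty$ whose partial sums $t_i$ satisfy $t_{i-1}=o(\tau_i)$. For each $i$, take a regular enlargement with $\mathsf E\sup_g|X^g_{\tau_i}|\ge b\tau_i/2$. Place independent copies end to end, the $i$-th on $(t_{i-1},t_i]$, and reveal all their initial variables at time zero. This is a regular enlargement, and

$$\mathsf E\sup_g|X_{t_i}^g|\ge b\tau_i/2-2t_{i-1}.$$

For $T\ge1$, the variables $T^{-1}\sup_g|X_T^g|\le1+\mu_T(1)/T$ are uniformly integrable. Hence they do not tend to zero in probability.

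*(b) implies (a).* Choose $\pi$ with $Q(g^\pi-g)\le\delta$ for all $g$, and put $g_\pi=-(-g)^\pi$. The pairs $(g_\pi,g^\pi)$ form a bounded subset of a finite-dimensional space. So $\mathcal G$ splits into finitely many cells within which both functions vary by at most $\delta$ in supremum norm. For a cell $\mathcal G'$ containing $g$, we have $\mathcal W(\mathcal G')\le g^\pi-g_\pi+2\delta$ almost everywhere. Hence $Q\mathcal W(\mathcal G')\le4\delta$. Since $\mathcal W(\mathcal G')\le2$, the size of $\mathcal G'$ is at most $\sqrt{8\delta}$. □

## 4. Applications

We return to the sums (1). Let $Y_1,Y_2,\dots$ be i.i.d. with law $Q$ and adapted to a filtration $(\mathcal F_k)_{k\ge0}$. In this section $X_n^g$ denotes the sum (1). Put

$$S_n'=\mathsf E\sup_{g\in\mathcal G}\Big|\sum_{k=1}^n(g(Y_k)-Qg)\Big|,$$

and let $\Gamma_n'$ be the supremum of $\mathsf E\sup_g|X_n^g|$ over all filtered spaces carrying such a sequence.

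**Theorem 5.** *Let $\mathcal G$ be a countable class of Borel functions bounded by one. For every filtration, $n\ge1$ and $x\ge1$,*

$$\mathsf P\Big(\sup_{g\in\mathcal G}|X_n^g|>c\big(S_n'+\Phi_n(e)+\sigma\sqrt{nx}+x\big)\Big)\le e^{-x}.$$

*Moreover, $bn\le\Gamma_n'\le bn+S_n'+o(n)$. Finally, $\Gamma_n'=o(n)$ if and only if $N(\varepsilon)<\infty$ for every $\varepsilon>0$.*

**Proof.** Take $\mu=\sum_k\varepsilon_{(k,Y_k)}$ and the filtration $\mathcal F_{\lfloor t\rfloor}$. Then

$$\mathsf Ee^{\mu_n(\theta)}=(Qe^\theta)^n\le\exp\big(nQ(e^\theta-1)\big),$$

so Lemma 1 holds with $T=n$. The proof of (2) uses the compensator only through its positivity and Lemma 1. Thus (2) holds here, with $S_n$ still denoting the Poisson quantity.

The sequence $S_m'$ is nondecreasing and subadditive, so $S_m'\le(1+m/n)S_n'$. Conditioning on the number of Poisson points gives $S_n\le2S_n'+\sigma\sqrt n$. This proves the tail bound. The upper bound for $\Gamma_n'$ and the sufficiency of finite entropy follow exactly as in Theorem 4.

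For the lower bound, assume that $\mathcal G=-\mathcal G$ and fix $r\ge2$. Take $\xi=(G_\ell)$ and $Z$ from Lemma 4, indexed by $\ell\in\{1,\dots,r\}^n$. For a word $vi$ with last letter $i$, let $\kappa_{vi}$ be the conditional law of $Z$ given the $G_\ell$ with $v\preceq\ell$ and $vi\not\preceq\ell$.

Let $L$ be a uniform leaf, independent of $\xi$. Given $\xi$ and $L$, draw $Y_1,\dots,Y_n$ independently, with $Y_k$ of law $\kappa_{L_1\cdots L_k}$. Put

$$\mathcal F_k=\sigma(\xi,L_1,\dots,L_k,Y_1,\dots,Y_k).\tag{12}$$

Given $L$, these $n$ kernels depend on disjoint sets of leaves, none of which contains $L$. So, given $L$, the $Y_k$ are i.i.d. with law $Q$ and independent of $G_L$.

The conditional law of $Y_k$ given $\mathcal F_{k-1}$ is $r^{-1}\sum_i\kappa_{L_1\cdots L_{k-1}i}$. Given $L=\ell$, each of the $r-1$ kernels with $i\ne\ell_k$ integrates $G_\ell$ to $\mathsf EG_\ell(Z)$ on average. The remaining kernel gives $\mathsf E[QG_\ell]$, which is also the mean of $G_\ell(Y_k)$. Therefore

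$$\Gamma_n'\ge n(1-1/r)(b-3\delta).$$

Let $r\to\infty$ and $\delta\to0$. The necessity of finite entropy now follows because (b) implies (a) in Theorem 4. □

Countable VC classes have finite bracketing numbers, by a theorem of Adams and Nobel [21]. Theorem 5 therefore gives $\Gamma_n'=o(n)$ for each such class and each $Q$. In the natural filtration, the rate is also controlled by the dimension alone. This control is lost in larger filtrations.

**Theorem 6.** *For all $n\ge1$ and $\delta>0$, there are a finite class $\mathcal C$ of VC dimension at most 9 and i.i.d. variables $Y_1,\dots,Y_n$, uniform on a finite set and adapted to a filtration, with the following property. With probability at least $1-\delta$, some $C\in\mathcal C$ satisfies*

$$Y_k\notin C\quad\text{and}\quad\mathsf P(Y_k\in C\mid\mathcal F_{k-1})=\tfrac12\qquad\text{for every }k\le n.$$

**Proof.** Let $\mathbb T_d$ be the set of binary words of length at most $d$. The marks are the maps $z:\mathbb T_n\to\{1,\dots,q\}$, and $Q$ is uniform. For a mark $y$ and $w\in\mathbb T_n$, put

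$$B(y,w)=\{z:\ z(s)=y(ws)\text{ for all }s\in\mathbb T_{n-|w|}\}.$$

If $y$ is injective, these sets are pairwise disjoint as $w$ varies, because $z(\varnothing)=y(w)$ on $B(y,w)$. Let $\mathcal C$ consist of the sets

$$C(y,\ell)=\bigcup_{w\preceq\ell}B(y,w),\qquad y\text{ injective},\quad \ell\in\{0,1\}^n.$$

We count the traces of $\mathcal C$ on a set $A$ of $m$ marks. Suppose that $A$ meets $C(y,\ell)$. Let $w$ and $wp$ be the shortest and longest prefixes of $\ell$ whose sets $B(y,\cdot)$ meet $A$. Choose $z_1\in A\cap B(y,w)$ and $z_2\in A\cap B(y,wp)$, and put $d=n-|w|$.

The map $z_1$ is injective on $\mathbb T_d$. So $p$ is the unique shortest word with $z_1(p)=z_2(\varnothing)$, and it is determined by $(z_1,z_2)$. The trace equals

$$\bigcup_{p'\preceq p}\{z\in A:\ z(s)=z_1(p's)\text{ for all }s\in\mathbb T_{d-|p'|}\}.$$

For fixed $(z_1,z_2)$, this set decreases as $d$ increases, so it takes at most $m$ nonempty values. There are thus at most $m^3+1$ traces. Since $10^3+1<2^{10}$, the VC dimension is at most 9.

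Let $\xi$ have law $Q$, and let $L\in\{0,1\}^n$ be uniform and independent of $\xi$. Given both, draw the $Y_k$ independently, with $Y_k$ uniform on $B(\xi,w_k)$, where $w_k=L_1\cdots L_{k-1}(1-L_k)$. No $w_k$ is a prefix of another. Hence, given $L$, the $Y_k$ copy disjoint sets of coordinates of $\xi$, and their other coordinates are fresh uniform variables. So they are i.i.d. with law $Q$.

In the filtration (12), the conditional law of $Y_k$ is the equal mixture of the uniform laws on $B(\xi,L_1\cdots L_{k-1}0)$ and $B(\xi,L_1\cdots L_{k-1}1)$. For large $q$, the mark $\xi$ is injective with probability at least $1-\delta$. On this event, $C(\xi,L)$ contains one of these two sets and is disjoint from the other, and $Y_k$ lies in the other. □

## 5. Conclusions

For a homogeneous marked Poisson process and a countable bounded class, the entropy of partitions controls the effect of the filtration. The expected supremum in any filtration is at most a constant times $S_T+\Phi_T(e)+1$. For every horizon and entropy profile, some class attains the remainder up to constants. For each fixed class, finite entropy is necessary and sufficient for the uniform law in all filtrations.

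Some problems remain open. The sharpness in Theorem 3 is a worst case over classes, and we have no two-sided estimate of $\Gamma_T$ for every individual class at the scale $\sqrt T$. It would also be useful to know which classes admit a rate that is uniform over both the law of the marks and the filtration; by Theorem 6, no such rate can depend on the VC dimension alone. Finally, our results do not cover random predictable integrands or self-exciting processes.

## References

1. van de Geer, S. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **1995**, *23*, 1779–1801.
2. Nishiyama, Y. Weak convergence of some classes of martingales with jumps. *Ann. Probab.* **2000**, *28*, 685–712.
3. Wang, H.; Lin, Z.; Su, Z. On Bernstein type inequalities for stochastic integrals of multivariate point processes. *Stoch. Process. Appl.* **2019**, *129*, 1605–1621.
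4. Li, C.; Song, Y. Exponential inequality of marked point processes. *Mathematics* **2023**, *11*, 881.
5. Ossiander, M. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **1987**, *15*, 897–919.
6. Andersen, N.T.; Giné, E.; Ossiander, M.; Zinn, J. The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. *Probab. Theory Related Fields* **1988**, *77*, 271–305.
7. Talagrand, M. The Glivenko–Cantelli problem. *Ann. Probab.* **1987**, *15*, 837–870.
8. Rakhlin, A.; Sridharan, K.; Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **2015**, *161*, 111–153.
9. Alon, N.; Ben-Eliezer, O.; Dagan, Y.; Moran, S.; Naor, M.; Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. In *Proceedings of STOC 2021*; arXiv:2101.09054.
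10. Haghtalab, N.; Roughgarden, T.; Shetty, A. Smoothed analysis with adaptive adversaries. In *Proceedings of FOCS 2021*.
11. Stute, W. On a generalization of the Glivenko–Cantelli theorem. *Z. Wahrsch. Verw. Gebiete* **1976**, *35*, 167–175.
12. Topsøe, F. Uniformity in convergence of measures. *Z. Wahrsch. Verw. Gebiete* **1977**, *39*, 1–30.
13. van Handel, R. The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* **2013**, *155*, 911–934.
14. Jacod, J.; Shiryaev, A.N. *Limit Theorems for Stochastic Processes*, 2nd ed.; Springer: Berlin, Germany, 2003.
15. Dirksen, S. Tail bounds via generic chaining. *Electron. J. Probab.* **2015**, *20*, no. 53.
16. Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*; Springer: Berlin, Germany, 2014.
17. de la Peña, V.H. A bound on the moment generating function of a sum of dependent variables with an application to simple random sampling without replacement. *Ann. Inst. H. Poincaré Probab. Statist.* **1994**, *30*, 197–211.
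18. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
19. Chatterjee, S. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.
20. Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.* **1988**, *2*, 285–318.
21. Adams, T.M.; Nobel, A.B. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli* **2012**, *18*, 1310–1319.
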